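# An Elementary Proof of the ℓ₁ Representer Theorem for Weak\*-Continuous Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the representer theorem of Unser, Fageot, and Gupta for ℓ₁ regularization of infinite sequences. The regularization operator has Green's functions and a null space of finite dimension N₀. The M linear measurements are injective on that null space and are constrained to a feasible compact convex set. As printed, the theorem is false: a bounded measurement operator may admit no minimizer. We therefore assume weak\*-continuity, which we show to be equivalent to a step left unjustified in the original proof. Under this hypothesis we obtain every conclusion of the theorem from linear algebra and finite-dimensional compactness. The key step replaces the tail of a signal by a cheaper signal with the same measurements. It also confines all solutions to a finite-dimensional space that does not depend on the data. The extreme points have at most M − N₀ atoms, and this part needs no continuity.**

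***Index Terms*— Representer theorem, sparsity, linear inverse problems, ℓ₁-norm minimization, total variation.**

## I. Introduction

A representer theorem describes the solutions of a regularized inverse problem before the data are known. For sparsity-promoting penalties, such results go back at least to the work on measures by Zuhovickii (see the account in [2]) and by Fisher and Jerome [3]. Unser, Fageot, and Gupta [1] treated the minimization of $\|\mathrm Lx\|_1$ over infinite sequences under convex constraints on $M$ measurements. Their main result [1, Th. 19] asserts that the solution set is nonempty, convex, and weak\*-compact. It also asserts that each extreme point combines at most $M$ Green's functions of $\mathrm L$ with an element of its null space.

The form of the extreme points follows from a classical perturbation argument. The expensive part is existence and compactness. For this, [1] constructs a stable right inverse of $\mathrm L$, builds a Banach space around it, and applies the Banach–Alaoglu theorem. The continuous-domain theory [4] also works in a dual space. The abstract theorems of Boyer *et al.* [2] and of Bredies and Carioni [5] are more general, but they assume, respectively, that solutions exist and that sublevel sets are compact.

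The closest earlier work that we know is by Bredies, Kaltenbacher, and Resmerita [6, Secs. 2 and 5.2], for $\mathrm L$ the identity and equality constraints. They obtain a minimizer by weak\* compactness and then use a dual certificate to show that the solution set is finite-dimensional. They also find a finite index set that supports a solution for all data. Cheng and Xu [7] reach a finite-dimensional problem by duality.

Our aim is to reverse this order. We reduce to finite dimensions first, by one inequality that applies to every signal. Existence and compactness are then immediate, with no need for infinite-dimensional compactness, duality, or a bounded inverse of $\mathrm L$. The device of truncating a sequence and then restoring its measurements is not new; Adcock [8] uses it to control truncation errors. Here it is arranged to lower the cost strictly, which makes the truncation exact.

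One correction is unavoidable. Theorems 10 and 19 of [1] assume that the measurement operator is bounded, and this does not ensure existence or compactness. We prove these two claims for weak\*-continuous measurements, the hypothesis that the same group adopts in [4, Th. 1]. We prove the remaining claims without it.

Section II explains the idea and the obstruction with one measurement. Section III contains the complete proof. Section IV shows that the added hypothesis is exactly what the argument of [1] presupposes.

## II. Motivation: Vanishing Versus Bounded Measurements

For a bounded sequence $h\neq0$, consider the problem

$$\min_{x\in\ell_1(\mathbb Z)}\|x\|_1\quad\text{s.t.}\quad\sum_{l\in\mathbb Z}h[l]x[l]=1.\tag{1}$$

If $h$ vanishes at infinity, then $|h|$ attains its maximum on a finite set $F$. A sample located outside $F$ can be traded for a smaller one inside $F$ without changing the measurement. Problem (1) is thus finite-dimensional.

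Now take $h[l]=|l|/(|l|+1)$. Since $0\le h[l]<1$, every feasible $x$ has $\|x\|_1>1$. Yet $(1+1/l)\,\delta[\cdot-l]$ is feasible for every $l\ge1$. The infimum is therefore $1$, and it is not attained. This example satisfies the hypotheses of Theorems 10 and 19 of [1], with $\mathrm L$ the identity, and contradicts both.

## III. Reduction to Finite Dimensions

### A. Preliminaries

Let $\mathcal X=\ell_{1,\mathrm L}(\mathbb Z)$ be the space of real sequences $x$ with $\mathrm Lx\in\ell_1(\mathbb Z)$.

*Definition 1 (Admissible Operator):* A linear operator $\mathrm L:\mathcal X\to\ell_1(\mathbb Z)$ is admissible if

1. its null space $\mathcal N_{\mathrm L}$ has a finite basis $p_1,\dots,p_{N_0}$;
2. for each $l\in\mathbb Z$, there is a Green's function $\rho_l\in\mathcal X$ with $\mathrm L\rho_l=\delta[\cdot-l]$.

This is [1, Def. 15] with $\rho_l=\rho_{\mathrm L}[\cdot,l]$, except that we omit the growth condition. For a finite set $S\subset\mathbb Z$, let

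$$\mathcal X_S=\{x\in\mathcal X:\mathrm Lx\text{ vanishes outside }S\}.$$

If $x\in\mathcal X_S$, then $x-\sum_{l\in S}(\mathrm Lx)[l]\rho_l\in\mathcal N_{\mathrm L}$. Hence the $\rho_l$ with $l\in S$ and the $p_n$ form a basis of $\mathcal X_S$, and

$$\dim\mathcal X_S=|S|+N_0.\tag{2}$$

As in [1], fix linear functionals $\boldsymbol\phi=(\phi_1,\dots,\phi_{N_0})$ on $\mathcal X$ with $\phi_m(p_n)=\delta[m-n]$. The norm of $\mathcal X$ is $\|\mathrm Lx\|_1+\|\boldsymbol\phi(x)\|_2$. The weak\* topology is the coarsest one that makes the $\phi_n$ and all maps $x\mapsto\langle a,\mathrm Lx\rangle$ continuous. Here $a$ ranges over $c_0(\mathbb Z)$, the sequences that vanish at infinity.

Let $\mathrm H:\mathcal X\to\mathbb R^M$ be linear and weak\*-continuous. Then $\mathrm H$ is bounded on a basic neighborhood of $0$. By homogeneity, there are $a_1,\dots,a_I\in c_0(\mathbb Z)$ and $B>0$ such that $\|\mathrm Hx\|_2\le\sum_i|\langle a_i,\mathrm Lx\rangle|+B\|\boldsymbol\phi(x)\|_2$ for all $x$. With $\omega=\sum_i|a_i|$, this gives

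$$\|\mathrm Hx\|_2\le\sum_{l\in\mathbb Z}\omega[l]\,\big|(\mathrm Lx)[l]\big|+B\|\boldsymbol\phi(x)\|_2,\qquad 0\le\omega\in c_0(\mathbb Z).\tag{3}$$

We use continuity only through (3).

### B. Exchange of the Tail

*Lemma 2 (Tail Exchange):* Let $\mathrm L$ be admissible and let the linear map $\mathrm H$ satisfy (3). There are a finite set $F\subset\mathbb Z$ and a finite-dimensional space $\mathcal Y$, with $\mathcal X_F\subseteq\mathcal Y\subseteq\mathcal X$, such that every $x\in\mathcal X\setminus\mathcal X_F$ admits an $x'\in\mathcal Y$ with

$$\mathrm Hx'=\mathrm Hx\qquad\text{and}\qquad\|\mathrm Lx'\|_1<\|\mathrm Lx\|_1.$$

*Proof:* Choosing preimages of a basis of $\mathrm H(\mathcal X)\subseteq\mathbb R^M$ gives a linear map $\mathrm R:\mathrm H(\mathcal X)\to\mathcal X$ with $\mathrm{HR}z=z$. Its domain is finite-dimensional, so $\|\mathrm{LR}z\|_1\le\kappa\|z\|_2$ for some $\kappa>0$. Set

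$$F=\{l:\kappa\,\omega[l]\ge1\},\qquad\mathcal Y=\mathcal X_F+\operatorname{range}\mathrm R.\tag{4}$$

The set $F$ is finite because $\omega$ vanishes at infinity.

Let $x\notin\mathcal X_F$ and $w=\mathrm Lx$. Write $x=y+t$ with $y=\sum_{l\in F}w[l]\rho_l+q$, where $q\in\mathcal N_{\mathrm L}$ is chosen so that $\boldsymbol\phi(t)=\mathbf 0$. The sequence $\mathrm Lt$ vanishes on $F$ and equals $w$ elsewhere. Put $x'=y+\mathrm{RH}t\in\mathcal Y$. Then $\mathrm Hx'=\mathrm Hx$, and (3) applied to $t$ gives

$$\|\mathrm Lx'\|_1\le\|\mathrm Ly\|_1+\kappa\|\mathrm Ht\|_2\le\sum_{l\in F}|w[l]|+\sum_{l\notin F}\kappa\,\omega[l]\,|w[l]|<\|w\|_1.$$

The last inequality is strict because $w[l]\ne0$ for some $l\notin F$. ∎

### C. Representer Theorem

*Theorem 3 (Solution Set Under ℓ₁ Regularization):* Assume that

- $\mathrm L:\mathcal X\to\ell_1(\mathbb Z)$ is admissible;
- $\mathrm H:\mathcal X\to\mathbb R^M$ is linear and injective on $\mathcal N_{\mathrm L}$;
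- $\mathcal C\subset\mathbb R^M$ is convex and compact, and $\mathcal U=\mathrm H^{-1}(\mathcal C)$ is nonempty.

Then

$$\mathcal V=\arg\min_{x\in\mathcal X}\|\mathrm Lx\|_1\quad\text{s.t.}\quad\mathrm Hx\in\mathcal C$$

is convex, and each of its extreme points can be written as

$$x=\sum_{k=1}^Ka_k\rho_{n_k}+\sum_{n=1}^{N_0}b_np_n\tag{5}$$

with $K\le M-N_0$, distinct $n_k\in\mathbb Z$, real $a_k,b_n$, and $\|\mathrm Lx\|_1=\sum_{k=1}^K|a_k|$.

If $\mathrm H$ is also weak\*-continuous, then $\mathcal V$ is nonempty and compact, both in norm and in the weak\* topology. It lies in $\mathcal X_F$ for a finite set $F$ that does not depend on $\mathcal C$.

When $N_0=0$, the set $\mathcal C$ may be closed instead of compact.

*Proof:* Let $\beta=\inf_{x\in\mathcal U}\|\mathrm Lx\|_1$. The set $\mathcal V=\{x\in\mathcal U:\|\mathrm Lx\|_1\le\beta\}$ is convex.

*Extreme points.* Injectivity gives $N_0\le M$. Suppose that $x\in\mathcal V$ and that $\mathrm Lx$ is nonzero at each point of a set $S$ of $M-N_0+1$ indices. By (2), $\dim\mathcal X_S=M+1$, so $\mathrm Hv=0$ for some nonzero $v\in\mathcal X_S$. The whole line $x+sv$, $s\in\mathbb R$, is feasible.

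For small $|s|$, no entry of $\mathrm L(x+sv)$ changes sign, so the cost $\|\mathrm L(x+sv)\|_1$ is affine in $s$. It is minimal at $s=0$, hence constant near $0$, and $x$ is not extreme. At an extreme point, $\mathrm Lx$ thus has at most $M-N_0$ nonzero entries $a_k=(\mathrm Lx)[n_k]$. This gives (5) and the formula for $\|\mathrm Lx\|_1$.

*Existence and compactness.* Let $\mathrm H$ be weak\*-continuous, and take $F$ and $\mathcal Y$ from Lemma 2. Each feasible point outside $\mathcal X_F$ is strictly improved by a feasible point of $\mathcal Y$. Hence $\mathcal V\subseteq\mathcal X_F$, and $\beta$ is also the infimum over $\mathcal U\cap\mathcal Y$.

Since $\mathrm H$ is injective on $\mathcal N_{\mathrm L}$, the expression $\|\mathrm Lx\|_1+\|\mathrm Hx\|_2$ is a norm on the finite-dimensional space $\mathcal Y$. The sets

$$\mathcal V_\gamma=\{x\in\mathcal Y:\mathrm Hx\in\mathcal C,\ \|\mathrm Lx\|_1\le\gamma\}$$

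are closed and bounded for this norm, hence compact. If $N_0=0$, then $\|\mathrm Lx\|_1$ is itself a norm, and $\mathcal C$ need not be bounded.

The cost attains its minimum on the nonempty set $\mathcal V_{\beta+1}$, so $\mathcal V=\mathcal V_\beta$ is nonempty and compact in $\mathcal Y$. A linear map on a finite-dimensional normed space is continuous for any vector topology on its target. Applied to the inclusion $\mathcal Y\to\mathcal X$, this gives both forms of compactness. ∎

The first half of this proof is the perturbation argument of [1, Th. 6], carried out in $\mathcal X_S$ so that the null space is counted. The resulting bound $M-N_0$ is known [2, Cor. 1], [4, Th. 2]. Our contribution is the second half, where Lemma 2 does the work of Proposition 14, Theorems 16 and 17, and Lemma 20 of [1].

For weak\*-continuous $\mathrm H$, extreme points exist and generate all solutions, because a compact convex set in finite dimensions is the convex hull of its extreme points [9, Cor. 18.5.1]. The geometry behind Lemma 2 is also classical. For $\mathrm L$ the identity, it is dual to Klee's observation that finite-dimensional subspaces of $c_0$ have polytopes as unit balls [10].

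## IV. Role of the Continuity Hypothesis

### A. Comparison With the Printed Statement

In [1, Th. 19], the measurement operator is required to satisfy

$$A\|\boldsymbol\phi(x)\|_2\le\|\mathrm Hx\|_2\le B\big(\|\mathrm Lx\|_1+\|\boldsymbol\phi(x)\|_2\big)\tag{6}$$

for some $A,B>0$ and all $x\in\mathcal X$. The lower bound implies our injectivity hypothesis. The upper bound has the form (3), with a constant weight in place of one that vanishes at infinity. That weight is the only respect in which we assume more.

Theorem 3 therefore proves the claims of [1, Th. 19] on convexity and extreme points exactly as printed. It proves the other two claims once the weight is corrected. Taking $\mathrm L$ to be the identity gives the corrected form of [1, Th. 10].

The proof of [1, Lemma 20] infers that $\mathcal U$ is weak\*-closed from the fact that it is norm-closed. This inference fails in general. The next result, proved in the Appendix, identifies when its conclusion holds.

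*Proposition 4:* Let $\mathrm L$ be admissible, $\mathrm H:\mathcal X\to\mathbb R^M$ linear, and $\mathcal C\subset\mathbb R^M$ compact with $\mathcal U=\mathrm H^{-1}(\mathcal C)$ nonempty. The following are equivalent:

1. $\mathcal U$ is weak\*-closed;
2. $\mathrm H$ is weak\*-continuous;
3. $\mathrm H$ satisfies (3) for some $\omega$ and $B$.

Thus Theorem 3 covers every instance of [1, Th. 19] in which that step of the original argument is valid. For $\mathrm L$ the identity, the link between continuity and the decay of the columns of $\mathrm H$ is well known [11, Lemma 3].

### B. The Example of Total Variation

Let $\mathrm L=\mathrm D$ with $(\mathrm Dx)[l]=x[l]-x[l-1]$. Then $p_1=1$, and $\rho_l$ is the unit step that starts at $l$.

For point samples $\mathrm Hx=(x[k_1],\dots,x[k_M])$ with $k_1<\dots<k_M$, choose $\phi_1(x)=x[k_1]$. Then (3) holds with $B=\sqrt M$ and $\omega=\sqrt M\,\mathbb 1_{(k_1,k_M]}$. Theorem 3 applies in full, and by (4) every solution has its jumps in $(k_1,k_M]$.

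In contrast, choose $\phi_1(x)=x[0]$, $\mathcal C=\{(0,1)\}$, and

$$\mathrm Hx=\Big(x[0],\ \sum_{l\in\mathbb Z}h[l]\,(\mathrm Dx)[l]\Big),\qquad0\le h\le1.$$

Condition (6) holds with $A=B=1$. If $h[l]=|l|/(|l|+1)$, every feasible signal costs more than $1$, while $(1+1/l)\rho_l$ is feasible for all $l\ge1$. So $\mathcal V$ is empty.

If $h=1$, the steps $\rho_l$ with $l\ge1$ are all solutions. As $l\to\infty$, they converge in the weak\* topology to $0$, which is infeasible. So $\mathcal V$ is not weak\*-compact. Neither of the two claims survives under (6) alone.

## V. Conclusion

For weak\*-continuous measurements, the ℓ₁ representer theorem of [1] rests on two elementary moves. Exchanging the tail of a signal confines the problem to a fixed finite-dimensional space, which gives existence and compactness. Moving along a direction that the measurements do not see gives the sparsity of the extreme points. Only the first move needs continuity, and the counterexamples show that boundedness cannot replace it.

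## Appendix: Proof of Proposition 4

The implication 2) ⇒ 1) holds because $\mathcal C$ is closed, and 2) ⇒ 3) was shown in Section III-A.

For 1) ⇒ 2), fix $x_0\in\mathcal U$. Since $\mathcal C$ is bounded, $\mathrm Hv=0$ if and only if $x_0+sv\in\mathcal U$ for all $s>0$. Therefore

$$\ker\mathrm H=\bigcap_{s>0}s^{-1}(\mathcal U-x_0)$$

is weak\*-closed. The quotient $\mathcal X/\ker\mathrm H$ is then a finite-dimensional Hausdorff topological vector space, on which every linear map is continuous [12, Ths. 1.21 and 1.41]. Since $\mathrm H$ factors through it, $\mathrm H$ is weak\*-continuous.

For 3) ⇒ 2), let $r_l=\rho_l-\sum_n\phi_n(\rho_l)p_n$. Then $\boldsymbol\phi(r_l)=\mathbf 0$, and (3) gives $\|\mathrm Hr_l\|_2\le\omega[l]$. Apply (3) to

$$x-\sum_{|l|\le j}(\mathrm Lx)[l]\,r_l-\sum_{n=1}^{N_0}\phi_n(x)p_n$$

and let $j\to\infty$. This yields

$$\mathrm Hx=\sum_{l\in\mathbb Z}(\mathrm Lx)[l]\,\mathrm Hr_l+\sum_{n=1}^{N_0}\phi_n(x)\,\mathrm Hp_n.$$

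Each coordinate of $l\mapsto\mathrm Hr_l$ belongs to $c_0(\mathbb Z)$, so $\mathrm H$ is weak\*-continuous. ∎
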